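# SOLVING VARIABLE COEFFICIENT CAUCHY PROBLEMS IN A SLAB WITH GMRES AT A NOISE-INDEPENDENT RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Elliptic Cauchy problems and sideways parabolic problems are severely ill-posed. Eldén and Simoncini proposed to solve them by GMRES, preconditioned by a fast constant coefficient solver from which the high frequencies have been removed. Their analysis assumes that the preconditioned matrix has a well-conditioned leading block. We show that in their formulation, with any translation invariant preconditioner, the number of steps needed on wide domains can be a power of $1/\delta$, where $\delta$ is the noise level. We then construct a singular preconditioner for which good conditioning can be proved. The setting is a finite difference discretization in a slab of any dimension, periodic laterally and in time. The coefficients may be anisotropic and far from constant; they are Lipschitz in the periodic variables and uniformly of bounded variation in depth. The preconditioner uses only FFTs and $2\times2$ recurrences, and its cut-off frequency decreases with depth. In a weighted norm the preconditioned matrix is within $1/2$ of the identity, for all sufficiently high cut-offs, all meshes that resolve them, and all widths. For small $\delta$, mesh size of order $\delta$, and a Sobolev bound on the solution, $4\log_2(1/\delta)$ steps of ordinary GMRES give the optimal logarithmic order of accuracy at the inaccessible boundary.

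## 1. Introduction

Ill-posed linear systems arise when the state of a body is computed from measurements on one side of it. We consider

$$\kappa u_t=\operatorname{div}_{x,y}(\gamma\nabla_{x,y}u)+d\cdot\nabla_{x,y}u+d_0u,\qquad x\in\mathbb T^n,\quad t\in\mathbb T,\quad 0<y<1, \tag{1.1}$$

where $\mathbb T=\mathbb R/W\mathbb Z$ and the width $W$ is a positive integer. In the elliptic case the variable $t$ is absent and the left side is zero. The values of $u$ and of its flux at $y=0$ are known up to an error $\delta$, and $f=u|_{y=1}$ is sought.

Eldén and Simoncini [6], see also [16], write such a problem as an equation $Sf=g$ on the boundary. They apply GMRES [17] with a *singular preconditioner*, namely a fast solver for a nearby problem, cut off at high frequencies. Their residual estimates assume that the leading Schur block of the preconditioned matrix is well conditioned and that its coupling to the rest is moderate. This leaves open whether fast, truncated solvers can deliver such conditioning for general variable coefficients as the noise decreases and the cut-off rises. The difficulty is that a small change in a coefficient changes the exponential *rate* at which high frequencies are amplified.

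The purpose of this paper is to answer that question for (1.1). We assume that the coefficients are Lipschitz in $x$ and $t$ and uniformly of bounded variation in $y$; see (A1) and (A2) below. We will show that:

- for the boundary equation with a translation invariant preconditioner the answer is negative: uniformly in $W$, a power of $1/\delta$ steps can be necessary, even for analytic coefficients arbitrarily close to constants (Proposition 3.1);
- for the equations in the volume, with local fast solvers and a cut-off that decreases with depth, the answer is positive: GMRES converges with factor $1/2$ in a weighted norm, uniformly in the admissible cut-offs, meshes and widths (Theorem 4.5);
- under a Sobolev bound that includes $f\in H^s$, and for small $\delta$, the error after any $k\ge4\log_2(1/\delta)$ steps of ordinary GMRES is $O(|\log\delta|^{-s})$ at $y=1$, and of Hölder type inside (Theorem 5.3).

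For $s\ge3/2$ this order cannot be improved, already for the Laplace equation. No variable coefficient boundary value problem has to be solved during the iteration.

We know of no earlier preconditioner with a proven noise-independent bound for these problems when the principal part varies laterally. For regularized least squares formulations, Dahmen, Monsuur and Stevenson [4, Remark 5.3] obtain a mesh-independent condition number bound, which is $O(\delta^{-2})$ when the regularization is matched to the noise. Nguyen's Carleman contraction method [15] converges geometrically, but each step solves a weighted least squares Cauchy problem with the full principal part. Filtered marching with the FFT is used for the Helmholtz equation in [14].

The ideas behind our construction come from the theory of unique continuation. The separation of growing and decaying modes is due to Calderón [2], and the freezing of coefficients on boxes whose size is the inverse square root of the frequency to Hörmander [8, Ch. VIII]. Solving a mode forward or backward according to its growth relative to a weight is a known device [9, 18]. Weights whose slope jumps at an interface appear in [5, 11]. Discrete Carleman estimates are proved in [1, 10, 12]. Our contribution is an explicit fast approximate inverse of the discrete problem built on these ideas, together with its analysis.

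The paper is organized as follows. Section 2 describes the discrete problem. In Section 3 we prove the lower bound and define the preconditioner. Residual estimates are given in Section 4 and error estimates in Section 5. The examples in Section 6 delimit the results.

### 1.1. Notation

The letters $C$ and $c$ denote positive constants that depend only on $n$ and on the number $\Gamma$ in (A1), (A2). A subscript $r$ or $s$ indicates additional dependence on that Sobolev index. We write $a\asymp b$ if $cb\le a\le Cb$. The Euclidean norm on $\mathbb C^2$ is $|\cdot|$, and $V^{(1)}$ is the first component of $V$. The norm $\|\cdot\|$ is the $L^2$ norm; on a grid it is the Euclidean norm times the square root of the cell volume. Adjoints are denoted by $*$, and $\mathcal K_k(B,v)=\operatorname{span}\{v,Bv,\dots,B^{k-1}v\}$. Arithmetic is exact.

## 2. The Cauchy problem and its discretization

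Let $z=x$ in the elliptic case and $z=(x,t)$ in the parabolic case. We assume the following, omitting $\kappa$ in the elliptic case.

**(A1)** The matrix $\gamma$ is real symmetric, $\gamma\ge\Gamma^{-1}I$, and $\kappa\ge\Gamma^{-1}$. All coefficients are measurable, bounded by $\Gamma$, and Lipschitz in $z$ with constant $\Gamma$.

**(A2)** There is a nondecreasing function $\nu:[0,1]\to[0,\Gamma]$ such that, for all $z,y,y'$,
$$|\gamma(z,y)-\gamma(z,y')|+|\kappa(z,y)-\kappa(z,y')|\le|\nu(y)-\nu(y')|.$$

Thus all Lipschitz coefficients are allowed, as are summable jumps across planes $y=\text{const}$.

From now on $\nabla$ and $\operatorname{div}$ act in $x$. Partition $\gamma$ according to $(x,y)$, and put
$$q=\gamma_{12}\cdot\nabla u+\gamma_{22}u_y,\qquad \rho=1/\gamma_{22},\qquad \beta=\rho\gamma_{12},\qquad a=\gamma_{11}-\rho\gamma_{12}\gamma_{12}^T.$$
Then $U=(u,q)$ satisfies

$$U_y=\mathcal L(y)U,\qquad \mathcal L U=\begin{bmatrix}\rho q-\beta\cdot\nabla u\\ -\operatorname{div}(a\nabla u+\beta q)+\kappa u_t+\tilde d\cdot(u,\nabla u,q)\end{bmatrix}. \tag{2.1}$$

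After enlarging $\Gamma$ and $\nu$, the new coefficients obey the bounds in (A1), with $\rho\ge\Gamma^{-1}$ and $a\ge\Gamma^{-1}I$, and $\rho,\beta,a,\kappa$ obey (A2). The data $G^\delta$ satisfy $\|G^\delta-U(0)\|\le\delta$.

We use the steps $h$ in $x$, $h^2$ in $t$, and $\Delta=h/K$ in $y$. Here $1/h$ is an integer, and $K=K(n,\Gamma)$ is an integer fixed in Lemma 4.1. Let $y_l=l\Delta$ for $0\le l\le L=1/\Delta$. Let $\nabla_h$ be the forward difference gradient and $D_t$ the backward time difference. Their symbols are
$$\zeta_j=(e^{\mathrm i\xi_jh}-1)/h,\qquad \theta=(1-e^{-\mathrm i\omega h^2})/h^2,\qquad \operatorname{Re}\theta\ge0,$$
and we set $\theta=0$ in the elliptic case. Replacing $\nabla,-\operatorname{div},\partial_t$ in (2.1) by $\nabla_h,\nabla_h^*,D_t$ gives an operator $\mathcal L^h(y)$. Let $\mathcal L_l$ and $\nu_l$ be the means of $\mathcal L^h$ and $\nu$ over $[y_l,y_{l+1}]$. The principal coefficients of $\mathcal L_{l+1}$ and $\mathcal L_l$ then differ by at most $\nu_{l+1}-\nu_l$.

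For $\mu\ge1$ put $\Omega=(|\zeta|^2+|\theta|)^{1/2}$ and $\Lambda=(\mu^2+\Omega^2)^{1/2}$. On any periodic lateral grid define

$$\|v\|_{r,\mu}=\|\Lambda^rv\|,\qquad |(u,q)|_{r,\mu}^2=\|u\|_{r,\mu}^2+\|q\|_{r-1,\mu}^2. \tag{2.2}$$

On the torus we use the same notation with $\Omega^2=|\xi|^2+|\omega|$, and $H^r$ has the norm $\|\cdot\|_{r,1}$.

Multiplication by a bounded Lipschitz function is bounded in $\|\cdot\|_{\pm1,\mu}$. To see this, write $\|v\|_{1,\mu}^2=\|\nabla_hv\|^2+\|\Theta^{1/2}v\|^2$ with $\Theta=\mu^2+|\theta|$. The product rule handles the first term, and also the norm $\|\Theta v\|\asymp\mu^2\|v\|+\|D_tv\|$. Interpolation then handles the second term, and duality gives the index $-1$. The same argument applies on the torus. Consequently

$$|\mathcal L^h(y)U|_{0,\mu}\le C|U|_{1,\mu},\qquad |\mathcal L(y)U|_{1,1}\le C|U|_{2,1}. \tag{2.3}$$

Let $\mathcal P$ keep the Fourier modes with $h\xi_j,\,h^2\omega\in(-\pi,\pi]$ and sample the result on the grid. Its adjoint $\mathcal P^*$ is trigonometric interpolation. The discrete problem for $U=(U_0,\dots,U_L)$ is $AU\approx b$, where

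$$AU=\Big(U_0,\ \Big(\frac{U_{l+1}-U_l}{\Delta}-\mathcal L_lU_l\Big)_{0\le l<L},\ u_L\Big),\qquad b=(\mathcal PG^\delta,0,0). \tag{2.4}$$

The first two blocks are the unstable marching scheme. The last block asks for $u_L=0$, and the preconditioner will use it only at high frequencies.

## 3. Singular preconditioners for Cauchy problems

### 3.1. Preconditioning the boundary equation

We first explain why the formulation has to change. Fix $0<a_1\le1$ and consider
$$u_{yy}+(a(x)u_x)_x=0,\qquad u_y(x,0)=0,\qquad a(x)=(1+a_1\sin^2(\pi x/W))^2.$$
The map $f\mapsto u(\cdot,0)$ is $S=1/\cosh\sqrt{\mathcal N}$, where $\mathcal N=-\partial_xa\,\partial_x$. Let $M_0^\dagger$ be a Fourier multiplier whose symbol $\psi$ is bounded, piecewise continuous on $\mathbb R$, and independent of $W$. Every truncated constant coefficient solver has this form. With exact data and a zero starting vector, the $k$th left or right preconditioned iterate lies in $\mathcal K_k(M_0^\dagger S,M_0^\dagger Sf)$.

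**PROPOSITION 3.1.** *Let $s\ge0$, $\xi_0\ge1$ and $1\le k\le\frac15e^{a_1\xi_0/2}$. For all sufficiently large $W$ there is an $f$ with $\|f\|_{H^s}=1$ and*

$$\operatorname{dist}_{L^2}\big(f,\mathcal K_k(M_0^\dagger S,M_0^\dagger Sf)\big)\ge c_s\,\xi_0^{-s}. \tag{3.1}$$

*Proof.* If $\psi$ vanishes on a subinterval of $(\xi_0,2\xi_0)$, take a Fourier mode with frequency there. It is orthogonal to the range of $M_0^\dagger$.

Otherwise choose a continuity point $\xi\in(\xi_0,2\xi_0)$ with $\psi(\xi)\ne0$. The ratio of the end points of the interval $[1/\cosh((1+a_1)\xi),\,1/\cosh\xi]$ is at least $e^{a_1\xi}/2\ge9k^2$. Let $z_0,\dots,z_k$ be the extreme points of the Chebyshev polynomial of degree $k$ for this interval, and let $\ell_i$ be their Lagrange polynomials. The sum $\Sigma=\sum_i|\ell_i(0)|$ is the modulus of that Chebyshev polynomial at zero, so
$$\Sigma\le\Big(\frac{3k+1}{3k-1}\Big)^k\le e.$$
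Put $w_i=|\ell_i(0)|/\Sigma>0$. Every polynomial $p$ of degree at most $k$ with $p(0)=1$ satisfies
$$1\le\sum_i|\ell_i(0)||p(z_i)|\le e\Big(\sum_iw_i|p(z_i)|^2\Big)^{1/2}.$$

Choose $x_i\in[0,W/2]$ with $1/\cosh(\sqrt{a(x_i)}\,\xi)=z_i$, and a function $\phi\in C_c^\infty(-1,1)$ of unit norm. Define
$$f_i=W^{-1/4}\phi\big((x-x_i)/\sqrt W\big)e^{\mathrm i\xi x},\qquad f=\sum_i\sqrt{w_i}\,f_i.$$
For large $W$ the $f_i$ are orthonormal, and $\|f\|_{H^s}\le C_s\xi_0^s$. As $W\to\infty$, both $(\mathcal N-a(x_i)\xi^2)f_i$ and $(-\mathrm i\partial_x-\xi)f_i$ tend to zero in norm. By the spectral theorem, so does $(M_0^\dagger S-\psi(\xi)z_i)f_i$.

Hence $(M_0^\dagger S)^jf=\psi(\xi)^j\sum_i\sqrt{w_i}z_i^jf_i+o(1)$ for $0\le j\le k$. The Gram matrix of these leading terms is nonsingular and independent of $W$. The distance from $f$ to the Krylov space therefore has a limit that is at least $1/e$. Normalizing $f$ gives (3.1). $\square$

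Taking $\xi_0$ to be a small multiple of $|\log\delta|$, we see that an error $O(|\log\delta|^{-s})$, uniformly in $W$, requires a positive power of $1/\delta$ steps. This is so however $\psi$ is tuned to $\delta$.

### 3.2. A cut-off that decreases with depth

The new preconditioner has an integer parameter $\lambda\ge4$, which will depend only on $n$ and $\Gamma$, and a regularization parameter $\tau$. We require

$$1/h\in\lambda\mathbb N,\qquad \lambda^2\le\tau\le e^{-\lambda}/h. \tag{3.2}$$

The cut-off $m_l$ and its integral $\Phi_l$ are defined by

$$\mu_l=\tau e^{\lambda(1-y_l)},\qquad m_l=K\mu_l\,e^{K(\Gamma-\nu_l)},\qquad \Phi_l=\Delta\sum_{j<l}m_j. \tag{3.3}$$

*Subdomains.* For $i=0,\dots,\lambda$ let $I_i=\{y\in[0,1]:|\lambda y-i|\le1\}$, with grid indices $l_0\le l\le l_1$. Put $\chi_i(y)=\cos(\frac\pi2(\lambda y-i))$ on $I_i$ and $\chi_i=0$ elsewhere, so that $\sum\chi_i^2=1$. On $I_i$ we use the norms (2.2) with $\mu=\tau e^{\lambda-i}$. There

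$$e^{-1}\mu\le\mu_l\le e\mu,\qquad K\mu/e\le m_l\le C\mu,\qquad \Delta\Lambda\le\sqrt{4n+3}/K. \tag{3.4}$$

Let $\ell=W/\lceil W\sqrt\mu\,\rceil\asymp\mu^{-1/2}$, and note that $2h\le\ell\le W/4$. Fix a real $\phi\in C_c^\infty(-1,1)$ with $\sum_{j\in\mathbb Z}\phi(\cdot-j)^2=1$. An index $\alpha$ consists of a number $i$ and a point $z^\alpha$ of the lattice of spacing $\ell$ on the torus. Put
$$\phi_\alpha(z)=\prod_j\phi\big((z_j-z_j^\alpha)/\ell\big).$$
For fixed $i$ we have $\sum_\alpha\phi_\alpha^2=1$. The grid points with $-2\ell\le z_j-z_j^\alpha<2\ell$ for all $j$ form a box $B_\alpha$, which we regard as a periodic grid of its own.

*Local solvers.* Obtain $\mathcal L_l^\alpha$ from $\mathcal L_l$ by freezing the coefficients at $z^\alpha$ and dropping $\tilde d$. Let $A_\alpha$ be the corresponding operator (2.4) on $B_\alpha\times I_i$. We apply the FFT on $B_\alpha$ and multiply $f$, and the first component of every pair, by $\Lambda$. At each frequency the system $A_\alpha V=(G,F,f)$ becomes

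$$V_{l_0}=G,\qquad V_{l+1}=T_lV_l+\Delta F_l,\qquad V_{l_1}^{(1)}=f, \tag{3.5}$$

where, with the coefficients of $\mathcal L^\alpha_l$,
$$T_l=I+\Delta\Lambda H_l,\qquad H_l=\begin{bmatrix}-\eta&\rho\\ p&\bar\eta\end{bmatrix},\qquad \eta=\frac{\beta\cdot\zeta}{\Lambda},\qquad p=\frac{\zeta^*a\zeta+\kappa\theta}{\Lambda^2}.$$

Write the spectral radius of $T_l$ as $e^{\Delta\sigma_l}$. The frequency is *cut* if $\sigma_l\ge m_l$ for some $l_0\le l<l_1$, and then $l_*$ denotes the first such index. Let $Z$ solve the first two equations in (3.5). Let $V^+$ solve $V^+_{l+1}=T_lV^+_l$ with $V_{l_0}^+=(1,0)^T$. We define $V=M_\alpha^\dagger(G,F,f)$ by $V=Z$ if the frequency is not cut, and otherwise by

$$V_l=Z_l\quad(l<l_*),\qquad V_l=Z_l+\frac{f-Z_{l_1}^{(1)}}{(V_{l_1}^+)^{(1)}}\,V_l^+\quad(l\ge l_*). \tag{3.6}$$

Lemma 4.1 shows that the denominator is nonzero. The correction vanishes when (3.5) is consistent, so $M_\alpha^\dagger A_\alpha=I$.

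Thus each frequency is marched until its growth rate reaches the cut-off, and a well-posed problem is solved from there on. With $f=0$ the local solver is a singular square matrix, with one null vector for every cut frequency. For constant coefficients, a constant cut-off, zero flux and $F=0$, it reduces to a truncated solver of the kind used in [6].

*The preconditioner.* Restrict unknowns and right-hand sides to $B_\alpha\times I_i$ by
$$(\Psi_\alpha U)_l=\chi_i(y_l)\phi_\alpha U_l,\qquad \Psi_\alpha'(G,F,f)=\phi_\alpha\big(\chi_i(0)G,\ (\chi_i(y_{l+1})F_l)_l,\ \chi_i(1)f\big).$$
Then $\sum_\alpha\Psi_\alpha^*\Psi_\alpha=I$. We apply GMRES, starting from zero, to the square system

$$M^\dagger AU=M^\dagger b,\qquad M^\dagger=\sum_\alpha\Psi_\alpha^*M_\alpha^\dagger\Psi'_\alpha. \tag{3.7}$$

This is left preconditioning of a rectangular system, as in [7]. The subdomains have bounded overlap, and a box has at most $Ch^{-n-2}$ points. One multiplication by $M^\dagger A$ therefore costs $O(N\log(1/h))$ operations, where $N$ is the number of unknowns.

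## 4. The GMRES algorithm for the preconditioned system

In this section constants are also independent of $\lambda$. On a fixed interval $I_i$ we omit the subscript $\mu$ from the norms and put
$$\varepsilon=(\lambda/\mu)^{1/2}\le1.$$
We will show that, with the weight $e^{-\Phi_l}$, a local solver loses a factor $1/\varepsilon$ relative to the solver of a well-posed problem, while freezing the coefficients causes an error of size $\mu^{-1/2}$. The product is $\lambda^{-1/2}$, whatever the value of $\tau$.

### 4.1. Estimating the local solvers

Fix $\alpha$ and a frequency. Let $V^-$ solve $V^-_{l+1}=T_lV^-_l$ with $V_{l_1}^-=(0,1)^T$. The proof of the first lemma uses an indefinite Lyapunov form, a standard tool for exponential dichotomies [3].

**LEMMA 4.1.** *The integer $K=K(n,\Gamma)$ can be chosen so that the following hold. If $\Omega<\mu$, then $\|T_l\|\le e^{\Delta(m_l-\mu)}$, and the frequency is not cut. If $\Omega\ge\mu$, then:*

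*i) the angle between the lines spanned by $V_l^+$ and $V_l^-$ is at least $c$;*

*ii) $\sigma_l\asymp\Lambda$, and $\sigma_{l+1}/m_{l+1}\ge e^{\lambda\Delta}\sigma_l/m_l$;*

*iii) for $j\le l$,*
$$|V_l^-|\le Ce^{-c\Lambda(y_l-y_j)}|V_j^-|,\qquad |V_l^+|\asymp e^{\Delta(\sigma_j+\dots+\sigma_{l-1})}|V_j^+|.$$

*Proof.* The constants in this proof do not depend on $K$, provided that $K$ is large enough to make $\Delta\Lambda$ small; see (3.4). We have $\|H_l\|\le C_0$. If $\Omega<\mu$, then $\|T_l\|\le e^{\sqrt2C_0\mu\Delta}$, and the first assertion holds when $K\ge e(\sqrt2C_0+1)$.

Let $\Omega\ge\mu$. Put $w=e^{\pm\mathrm i\pi/4}$, with the sign of $\operatorname{Im}\theta$ (either sign if it is zero), and
$$J_0=\begin{bmatrix}0&\bar w\\ w&0\end{bmatrix}.$$
The Hermitian part of $J_0H_l$ is $\operatorname{diag}(\operatorname{Re}(\bar wp),\rho/\sqrt2)$. Since $|\arg(\bar w\theta)|\le\pi/4$ when $\theta\neq0$, we have $\operatorname{Re}(\bar wp)\ge\Omega^2/(\sqrt2\,\Gamma\Lambda^2)$. So this Hermitian part is at least $2c_0I$, where $c_0=1/(6\Gamma)$.

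Define $J=J_0+(c_0/C_0)\operatorname{diag}(1,-1)$ and $Q(V)=V^*JV$. The Hermitian part of $JH_l$ is at least $c_0I$, and $\|J\|\le2$. For small $\Delta\Lambda$ it follows that

$$Q(T_lV)-Q(V)\ge c_0\Delta\Lambda|V|^2,\qquad \big||T_lV|^2-|V|^2\big|\le3C_0\Delta\Lambda|V|^2. \tag{4.1}$$

With $c_1=c_0/(3C_0)$, neither of the forms $Q(V)\pm c_1|V|^2$ decreases under $T_l$. Therefore the cone $\mathcal C_+=\{Q(V)\ge c_1|V|^2\}$ is invariant under $T_l$, and $\mathcal C_-=\{Q(V)\le-c_1|V|^2\}$ is invariant under $T_l^{-1}$. They contain $(1,0)^T$ and $(0,1)^T$, respectively, so $V_l^\pm\in\mathcal C_\pm$ for all $l$.

Unit vectors in the two cones have distance at least $c_1/2$, because their values of $Q$ differ by at least $2c_1$. This proves i). Moreover $-Q(V_l^-)\asymp|V_l^-|^2$, and (4.1) gives $-Q(V_{l+1}^-)\le(1-c\Delta\Lambda)(-Q(V_l^-))$. This proves the first part of iii).

The eigenvalues of $H_l$ are $-\mathrm i\operatorname{Im}\eta\pm g$, where $g^2=(\operatorname{Re}\eta)^2+\rho p$. Since $\operatorname{Re}p\ge0$ and $|p|\ge2c_0$, the principal root satisfies $\operatorname{Re}g\ge c$. In particular $g$ is a Lipschitz function of the coefficients. For small $\Delta\Lambda$ we get
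$$\sigma_l=\Delta^{-1}\log|1+\Delta\Lambda(g-\mathrm i\operatorname{Im}\eta)|\asymp\Lambda,\qquad |\log(\sigma_{l+1}/\sigma_l)|\le C_1(\nu_{l+1}-\nu_l).$$
By (3.3), part ii) holds when $K\ge C_1$.

Finally, the row $\varphi_l=(g-\operatorname{Re}\eta,\ \rho)$ is a left eigenvector of $H_l$ for $g-\mathrm i\operatorname{Im}\eta$. It satisfies $|\varphi_l|\asymp1$ and $|\varphi_{l+1}-\varphi_l|\le C(\nu_{l+1}-\nu_l)$. Its kernel is spanned by a unit eigenvector $v$ for the other eigenvalue. From
$$c_0\le\operatorname{Re}(v^*JH_lv)=-Q(v)\operatorname{Re}g,\qquad \operatorname{Re}g\le C_0,$$
we see that $v\in\mathcal C_-$. Hence $|\varphi_lV|\asymp|V|$ on $\mathcal C_+$, and on this cone
$$\big|\log|\varphi_{l+1}V|-\log|\varphi_lV|\big|\le C(\nu_{l+1}-\nu_l).$$
Also $|\varphi_lV_{l+1}^+|=e^{\Delta\sigma_l}|\varphi_lV_l^+|$. The increments of $\nu_l$ sum to at most $\Gamma$, so the second part of iii) follows. $\square$

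Let $\Pi$ be the projection onto the frequencies of $B_\alpha$ with $\Omega\ge\mu$.

**LEMMA 4.2.** *The grid function $V=M_\alpha^\dagger(G,F,f)$ satisfies*

$$\begin{aligned}&\varepsilon\Delta\sum_le^{-2\Phi_l}|V_l|_1^2+\max_le^{-2\Phi_l}|V_l|_{1/2}^2\\ &\qquad\le C\Big(\mu e^{-2\Phi_{l_0}}\|G\|^2+\frac\Delta\varepsilon\sum_le^{-2\Phi_l}|F_l|_0^2+e^{-2\Phi_{l_1}}\|\Pi f\|_{1/2}^2\Big).\end{aligned} \tag{4.2}$$

*Proof.* We work at one frequency, in the scaled variables of (3.5). Put $Y_{l_0}=G$ and $Y_{l+1}=\Delta F_l$. We claim that

$$e^{-\Phi_l}|V_l|\le C\sum_{j=l_0}^{l_1}e^{-c\varepsilon\Lambda|y_l-y_j|}e^{-\Phi_j}|Y_j|+Ce^{-c\varepsilon\Lambda(y_{l_1}-y_l)}e^{-\Phi_{l_1}}|f|, \tag{4.3}$$

where the last term is absent if $\Omega<\mu$. In that case the claim follows directly from the bound on $\|T_l\|$.

Let $\Omega\ge\mu$. By Lemma 4.1 i) we can write $Y_j=b_j^+V_j^++b_j^-V_j^-$ with $|b_j^\pm||V_j^\pm|\le C|Y_j|$. Since $V_{l_1}^-=(0,1)^T$, we also have $|(V_{l_1}^+)^{(1)}|\ge c|V_{l_1}^+|$, and (3.6) becomes

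$$V_l=\sum_{j\le l}b_j^-V_l^-+\begin{cases}\displaystyle\sum_{j\le l}b_j^+V_l^+,&l<l_*\text{ or no cut},\\[3mm] \displaystyle\Big(\frac f{(V_{l_1}^+)^{(1)}}-\sum_{j>l}b_j^+\Big)V_l^+,&l\ge l_*.\end{cases} \tag{4.4}$$

The terms with $V^-$ satisfy (4.3) by Lemma 4.1 iii), because $\Phi_l$ increases.

For the terms with $V^+$, set $l_*=l_1$ if there is no cut. Lemma 4.1 ii), (3.4), and $\lambda\Delta(l_1-l_0)\le2$ give
$$m_{l'}-\sigma_{l'}\ge c\lambda\mu\Delta\,(l_*-1-l')\quad(l'<l_*),\qquad \sigma_{l'}-m_{l'}\ge c\lambda\mu\Delta\,(l'-l_*)\quad(l'\ge l_*).$$
In (4.4), forward propagation from $j$ to $l$ passes only through indices $l'<l_*$, and backward propagation only through indices $l'\ge l_*$. For these pairs $(j,l)$, Lemma 4.1 iii) therefore gives
$$\frac{e^{-\Phi_l}|V_l^+|}{e^{-\Phi_j}|V_j^+|}\le C\exp\big(-c\lambda\mu\Delta^2|l-j|(|l-j|-1)\big)\le Ce^{-c\sqrt{\lambda\mu}\,|y_l-y_j|}.$$
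The last step uses $\sqrt{\lambda\mu}\,\Delta\le1$ and the inequality $x(x-1)\ge x-1$.

Choose $C_2$ so that $\Lambda\ge C_2\mu$ implies $\sigma_l\ge2m_l$ for all $l$. For $\Lambda<C_2\mu$ the last estimate proves (4.3), since $\sqrt{\lambda\mu}=\varepsilon\mu$. For $\Lambda\ge C_2\mu$ we have $l_*=l_0$ and $\sigma_l-m_l\ge c\Lambda$, which again gives (4.3). In this second case (4.4) does not depend on $G^{(1)}$, because $V_{l_0}^+=(1,0)^T$. We may then replace $G^{(1)}$ by zero.

Since $\Delta\sum_je^{-c\varepsilon\Lambda|y_l-y_j|}\le C/(\varepsilon\Lambda)$, the inequalities of Young and Cauchy–Schwarz turn (4.3) into
$$\begin{aligned}&\varepsilon\Delta\sum_le^{-2\Phi_l}|V_l|^2+\frac1\Lambda\max_le^{-2\Phi_l}|V_l|^2\\ &\qquad\le C\Big(\frac{e^{-2\Phi_{l_0}}|G|^2+e^{-2\Phi_{l_1}}|f|^2}{\Lambda}+\frac\Delta{\varepsilon\Lambda^2}\sum_le^{-2\Phi_l}|F_l|^2\Big).\end{aligned}$$
Undo the scaling and sum over the frequencies. As $G^{(1)}$ enters only for $\Lambda\le C\mu$, and $f$ only for $\Omega\ge\mu$, this gives (4.2). $\square$

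Formula (4.4) can be evaluated by one forward and one backward scalar recurrence, without forming the large vector $Z$.

### 4.2. Estimating the residual

In the next two lemmas $i$ is fixed, and sums run over the boxes belonging to $I_i$. A family of functions on these boxes is measured by the root of the sum of the squared norms.

**LEMMA 4.3.** *For $r\in\mathbb R$ and $\mu'\ge\sqrt\mu$, the maps $\mathcal Jv=(\phi_\alpha v)_\alpha$ and $\mathcal J^*(v_\alpha)=\sum\phi_\alpha v_\alpha$ have norm at most $C_r$ in $\|\cdot\|_{r,\mu'}$. For $s\ge1/2$,*

$$\sum_\alpha\|\Pi\phi_\alpha f\|_{1/2,\mu}^2\le C_s\,\mu^{1-2s}\|f\|_{s,1}^2. \tag{4.5}$$

*Proof.* For an even integer $r\ge0$, the norm $\|v\|_{r,\mu'}$ is equivalent to the sum of the terms $(\mu')^{r-j-2j'}\|\nabla_h^jD_t^{j'}v\|$ with $j+2j'\le r$. Both maps take a periodic grid function, multiply it by a compactly supported $\phi_\alpha$, and periodize with the other period. Differences commute with periodization, and differences of $\phi_\alpha$ of order $j$ are bounded by $C_r\mu^{j/2}\le C_r(\mu')^j$. The product rule and the bounded overlap of the supports prove both bounds for these $r$. Interpolation gives all $r\ge0$, and duality gives $r<0$.

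On the range of $\Pi$ we have $\Lambda^{1/2}\le C\mu^{1/2-r}\Omega^r$ for every $r\ge1/2$. Hence the square root of the left side of (4.5) is at most $C_r\mu^{1/2-r}\|f\|_{r,\sqrt\mu}$. Split $f$ on the global grid into its parts with $\Omega\ge\sqrt\mu$ and $\Omega<\sqrt\mu$. Use $r=s$ for the first part and $r=2s$ for the second. $\square$

**LEMMA 4.4.** *For every pair $U=(u,q)$ on the lateral grid,*
$$\sum_\alpha|\phi_\alpha\mathcal L_lU-\mathcal L_l^\alpha\phi_\alpha U|_0^2\le C\mu^{-1}|U|_1^2.$$

*Proof.* Each $\phi_\alpha$ vanishes near the edges of its box, so local and global differences agree in what follows. Call a family of functions *small* if its $L^2$ norm is at most $C\mu^{-1/2}|U|_1$.

On the support of $\phi_\alpha$, a coefficient differs from its frozen value by at most $C\mu^{-1/2}$. The commutators of $\phi_\alpha$ with $\nabla_h$, $\nabla_h^*$ and $D_t$ are shifts multiplied by functions bounded by $C\mu^{1/2}$. Since $\mu\|u\|\le|U|_1$, the first components of $\phi_\alpha\mathcal L_lU-\mathcal L_l^\alpha\phi_\alpha U$ form a small family.

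The second components are measured in $\|\cdot\|_{-1}$. Put $v=a\nabla_hu+\beta q$ and $v_\alpha=a^\alpha\nabla_h(\phi_\alpha u)+\beta^\alpha\phi_\alpha q$. The second component equals
$$\nabla_h^*(\phi_\alpha v-v_\alpha)+[\phi_\alpha,\nabla_h^*]v+\phi_\alpha\tilde d\cdot(u,\nabla_hu,q)-\kappa^\alpha[D_t,\phi_\alpha]u+w_\alpha D_tu,$$
where $w_\alpha=\phi_\alpha(\kappa-\kappa^\alpha)$. The family $\phi_\alpha v-v_\alpha$ is small, and $\|\nabla_h^*\,\cdot\|_{-1}\le\|\cdot\|$. The next three families have $L^2$ norm at most $C\mu^{1/2}|U|_1$, and $\|\cdot\|_{-1}\le\mu^{-1}\|\cdot\|$.

For the last family, note that $|w_\alpha|\le C\mu^{-1/2}$ and $|D_tw_\alpha|\le C$. So the map $(g_\alpha)\mapsto\sum w_\alpha g_\alpha$ has norm at most $C\mu^{-1/2}$ both in $\|\cdot\|$ and in $\|\Theta\,\cdot\|$. By interpolation and duality, its adjoint has the same bound in $\|\Theta^{-1/2}\cdot\|$. As $|\theta|\le\Theta\le\Lambda^2$,
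$$\sum_\alpha\|w_\alpha D_tu\|_{-1}^2\le C\mu^{-1}\|\Theta^{-1/2}D_tu\|^2\le C\mu^{-1}\|u\|_1^2.\qquad\square$$

For grid functions on the whole slab, define
$$\|U\|_X^2=\Delta\sum_{l=0}^L(\lambda/\mu_l)^{1/2}e^{-2\Phi_l}|U_l|_{1,\mu_l}^2,\qquad \|U\|_\infty=\max_le^{-\Phi_l}|U_l|_{1/2,\mu_l}.$$

**THEOREM 4.5.** *Assume (A1), (A2) and (3.2), and let $R=M^\dagger A-I$. There is a constant $C_*$, depending only on $n$ and $\Gamma$, such that*

$$\|RU\|_X+\|RU\|_\infty\le C_*\lambda^{-1/2}\|U\|_X. \tag{4.6}$$

*If $\lambda\ge4C_*^2$, all eigenvalues of $M^\dagger A$ lie within distance $1/2$ of $1$, and the GMRES residuals $r_k$ for (3.7) satisfy the following bounds.*

*i) If GMRES uses the inner product of $X$, then $\|r_k\|_X\le2^{-k}\|r_0\|_X$.*

*ii) If GMRES uses the Euclidean inner product, then $\|r_k\|_X\le Ch^{-3/2}e^{\Phi_L}2^{-k}\|r_0\|_X$.*

*Proof.* The function $\chi_i$ vanishes at both ends of $I_i$, except that $\chi_0(0)=\chi_\lambda(1)=1$. Direct substitution therefore gives $\Psi_\alpha'AU-A_\alpha\Psi_\alpha U=(0,D^\alpha,0)$, where
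$$D_l^\alpha=-\frac{\chi_i(y_{l+1})-\chi_i(y_l)}\Delta\,\phi_\alpha(U_l+\Delta\mathcal L_lU_l)-\chi_i(y_l)\big(\phi_\alpha\mathcal L_lU_l-\mathcal L_l^\alpha\phi_\alpha U_l\big).$$
Since $M_\alpha^\dagger A_\alpha=I$ and $\sum\Psi_\alpha^*\Psi_\alpha=I$, we obtain
$$RU=\sum_\alpha\Psi_\alpha^*M_\alpha^\dagger(0,D^\alpha,0).$$

By (2.3) and $\Delta\le1/\mu$, we have $|U_l+\Delta\mathcal L_lU_l|_0\le C\mu^{-1}|U_l|_1$. The difference quotient of $\chi_i$ is at most $2\lambda\le2\sqrt\mu$ in modulus. Lemmas 4.3 and 4.4 then give, for each $i$,
$$\sum_\alpha|D_l^\alpha|_0^2\le C\mu^{-1}|U_l|_1^2.$$

At most two of the $\chi_i$ are nonzero at any depth. By Lemma 4.3 and (3.4), the squares of both norms of a sum $\sum\Psi_\alpha^*V^\alpha$ are thus bounded by $C$ times the sum over $\alpha$ of the left sides of (4.2). Lemma 4.2 yields
$$\|RU\|_X^2+\|RU\|_\infty^2\le C\sum_i\frac{\Delta}{\varepsilon\mu}\sum_{y_l\in I_i}e^{-2\Phi_l}|U_l|_{1,\mu}^2\le\frac C\lambda\|U\|_X^2,$$
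because $1/(\varepsilon\mu)=\varepsilon/\lambda$. This is (4.6).

If $\lambda\ge4C_*^2$, then $\|R\|_X\le1/2$, which locates the eigenvalues. In the norm that GMRES minimizes, $r_k$ is no larger than $(I-M^\dagger A)^kr_0=(-R)^kr_0$. This proves i). Part ii) follows in the same way, using
$$e^{-\Phi_L}h^{1/2}\|U\|\le\|U\|_X\le Ch^{-1}\|U\|.\qquad\square$$

The same summation of (4.2), applied to the local right-hand sides $\Psi'_\alpha(G,F,f)$, bounds the preconditioner itself. Only $i=0$ receives $G$, and only $i=\lambda$ receives $f$. Using Lemma 4.3, we find for $V=M^\dagger(G,F,f)$ and $s\ge1/2$ that

$$\|V\|_X+\|V\|_\infty\le C\mu_0^{1/2}\Big(\|G\|+\Big(\Delta\sum_l|F_l|_{0,1}^2\Big)^{1/2}\Big)+C_se^{-\Phi_L}\tau^{1/2-s}\|f\|_{s,1}. \tag{4.7}$$

## 5. Estimating the error

We now fix an integer $\lambda=\lambda(n,\Gamma)\ge\max(4,4C_*^2)$. Then $\mu_l\asymp m_l\asymp\Phi_L\asymp\tau$. Let $U(y)$ be a solution of (2.1), with $f=u(1)$, such that for some $s\ge1/2$

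$$\|f\|_{H^s}+\Big(\int_0^1|U(y)|_{2,1}^2\,dy\Big)^{1/2}\le E. \tag{5.1}$$

This bound involves only derivatives of $u$ and $q$ in the periodic variables, so it is compatible with jumps of the coefficients in depth. By (2.1) and (2.3) it implies $\max_y|U(y)|_{1,1}\le CE$.

### 5.1. Error estimate for the preconditioned problem

Let $U_l^e=\mathcal PU(y_l)$, and define the truncation error $F$ by $AU^e=(\mathcal PU(0),F,\mathcal Pf)$.

**LEMMA 5.1.** *We have $\Delta\sum_l|F_l|_{0,1}^2\le Ch^2E^2$.*

*Proof.* All norms in this proof have $\mu=1$. On the modes kept by $\mathcal P$, the discrete and continuous values of $\Omega$ are comparable. On the other modes $\Omega\ge1/h$. Comparing symbols gives
$$\|(\mathcal P\nabla-\nabla_h\mathcal P)v\|_r\le Ch\|v\|_{r+2}\quad(r=0,-1),\qquad \|(\mathcal P\partial_t-D_t\mathcal P)v\|_{-1}\le Ch\|v\|_2,$$
and the first estimate also holds for the divergence.

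Let $\bar{\mathcal P}$ take means over the cells centered at the grid points. Both $\mathcal P^*$ and $\bar{\mathcal P}^*$ are isometries. The multiplier $\bar{\mathcal P}\mathcal P^*$ is a product of sinc functions, and it differs from $1$ by at most $Ch^2\Omega^2$. Treating kept and discarded modes separately, we get $\|(\mathcal P-\bar{\mathcal P})v\|\le Ch\|v\|_1$. Also
$$\|(\mathcal P^*-\bar{\mathcal P}^*)w\|^2=2\langle(I-\bar{\mathcal P}\mathcal P^*)w,w\rangle\le Ch^2\|w\|_1^2,$$
so $\|(\mathcal P-\bar{\mathcal P})v\|_{-1}\le Ch\|v\|$ by duality.

For any coefficient $a$ we have $\|\bar{\mathcal P}(av)-a\bar{\mathcal P}v\|\le Ch\|v\|$. Together with the multiplier bounds in Section 2, this gives
$$\|\mathcal P(av)-a\mathcal Pv\|_r\le Ch\|v\|_{r+1},\qquad r=0,-1.$$
Applying these estimates to each term of (2.1), we obtain $|(\mathcal P\mathcal L(y)-\mathcal L^h(y)\mathcal P)U|_0\le Ch|U|_2$. Finally,
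$$F_l=\frac1\Delta\int_{y_l}^{y_{l+1}}\Big[(\mathcal P\mathcal L(y)-\mathcal L^h(y)\mathcal P)U(y)+\mathcal L^h(y)\mathcal P\big(U(y)-U(y_l)\big)\Big]dy.$$
By (2.3), the second term in the bracket has norm at most $C\int_{y_l}^{y_{l+1}}|U|_2$. Hence $\Delta|F_l|_0^2\le Ch^2\int_{y_l}^{y_{l+1}}|U|_2^2$, and we sum over $l$. $\square$

**PROPOSITION 5.2.** *Assume (A1), (A2), (3.2) and (5.1). The solution $\hat U=(\hat u,\hat q)$ of (3.7) satisfies*
$$\|u(y_l)-\mathcal P^*\hat u_l\|\le Ce^{\Phi_l}(\delta+hE)+C_se^{\Phi_l-\Phi_L}\tau^{-s}E,\qquad0\le l\le L.$$

*Proof.* The difference $D=\hat U-U^e$ satisfies $(I+R)D=V$, where
$$V=M^\dagger\big(\mathcal P(G^\delta-U(0)),-F,-\mathcal Pf\big).$$
By (4.6), $\|D\|_X\le2\|V\|_X$, and therefore $\|D\|_\infty\le\|V\|_\infty+\|V\|_X$. We bound the right side by (4.7) and Lemma 5.1, and use $\|D_l^{(1)}\|\le\tau^{-1/2}e^{\Phi_l}\|D\|_\infty$. The remaining error is $\|(I-\mathcal P^*\mathcal P)u(y_l)\|\le ChE$. $\square$

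At $l=L$ this is the splitting into a noise term and a truncation term found in [6, Proposition 5.1], with both terms now bounded explicitly.

### 5.2. The error of the GMRES iterates

**THEOREM 5.3.** *Assume (A1), (A2) and (5.1). There is a $\delta_0=\delta_0(n,\Gamma)>0$ such that the following holds for $0<\delta\le\delta_0$. Choose $h\in[\delta/2,\delta]$ with $1/h\in\lambda\mathbb N$, and choose $\tau$ so that $\Phi_L=\frac12\log(1/\delta)$. Let $U^{[k]}=(u^{[k]},q^{[k]})$ be the $k$th iterate of Euclidean GMRES for (3.7). Then, for every $k\ge4\log_2(1/\delta)$,*

$$\|u(y_l)-\mathcal P^*u_l^{[k]}\|\le C_s(1+E)\,\frac{\delta^{c(1-y_l)}}{|\log\delta|^{s}},\qquad0\le l\le L. \tag{5.2}$$

*Given the discrete coefficients and data, the first such iterate is computed in $O(N\log^2(1/\delta))$ operations. No constant depends on $W$.*

*Proof.* The number $\Phi_L$ is proportional to $\tau$, and $\tau\asymp\log(1/\delta)$. Thus (3.2) holds for small $\delta$.

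We have $\hat U-U^{[k]}=(I+R)^{-1}r_k$. The definitions of the norms give $\|\cdot\|_\infty\le Ch^{-1/2}\|\cdot\|_X$, and (4.7) gives $\|r_0\|_X\le C\tau^{1/2}(\delta+E)$. By Theorem 4.5 ii),
$$\|\hat u_l-u_l^{[k]}\|\le Ce^{\Phi_l}h^{-2}e^{\Phi_L}2^{-k}(\delta+E)\le Ce^{\Phi_l}\delta(1+E).$$
Adding the estimate of Proposition 5.2, we bound the total error by
$$C_s(1+E)\,e^{\Phi_l-\Phi_L}\big(\delta^{1/2}+\tau^{-s}\big).$$
Since $\Phi_L-\Phi_l\ge\tau(1-y_l)$, this proves (5.2). The first $k$ steps cost $O(kN\log(1/h))$ operations for the multiplications and $O(k^2N)$ for the orthogonalization. $\square$

The parameters do not depend on $s$ or $E$. Since (5.2) holds for all later iterates, the accuracy does not rely on stopping early.

## 6. Examples

We give three analytical examples. No numerical experiments are reported.

### 6.1. The order of accuracy

Consider the Laplace equation with $W=1$. Let $\xi$ be the smallest element of $2\pi\mathbb N$ with $\cosh\xi\ge1/\delta$, and put
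$$u=\xi^{-s}e^{\mathrm i\xi x_1}\cosh(\xi y)/\cosh\xi.$$
For $s\ge3/2$ this solution satisfies (5.1) with $E\le C_s$, and its Cauchy data have norm at most $\delta$. The measurement $G^\delta=0$ is therefore compatible with both $u$ and $-u$. Every method makes an error of at least $\xi^{-s}\ge c_s|\log\delta|^{-s}$ at $y=1$ for one of them. The same functions solve the heat equation. Thus the order in (5.2) at $y=1$ is optimal for both classes of problems. We do not claim that the interior Hölder exponent is optimal.

### 6.2. The regularity in depth

Mandache [13] constructed a uniformly elliptic equation $u_{yy}+\operatorname{div}(a\nabla u)=0$, with $n=2$ and periodic in $x$, that has a smooth periodic solution whose support is a half space in $y$. Its coefficients are sums of smooth functions and functions of $y$ that are Hölder continuous of every order less than one. After an affine change of variables, (A1) and (5.1) hold and the Cauchy data vanish, although the solution does not. Theorem 5.3 is therefore false if (A2) is replaced by Hölder continuity of any order less than one.

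### 6.3. The test problems of Eldén and Simoncini

The elliptic equation in [6, Section 6.3] has the form $(\gamma_{22}(y)u_y)_y+u_{xx}+2u_x=0$, where $\gamma_{22}$ jumps from $50$ to $8$, with lateral Dirichlet conditions. The substitution $u=e^{-x}v$, followed by odd reflection, gives a periodic equation that satisfies (A1) and (A2). The parabolic problem in [6, Section 6.4] has a lateral jump and a finite time interval, and it is not covered.

## 7. Conclusions

Fast solvers with a frequency cut-off can precondition elliptic and sideways parabolic Cauchy problems in a periodic slab uniformly in the noise level, for all coefficients that satisfy (A1) and (A2). Our construction acts on the equations in the volume, freezes the coefficients on boxes of size $\mu^{-1/2}$, and lets the cut-off decrease with depth. It reaches the optimal logarithmic order of accuracy in $O(\log(1/\delta))$ GMRES steps, where translation invariant preconditioning of the boundary equation can require a power of $1/\delta$.

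The results are asymptotic. The values of $K$ and $\lambda$ that come from the proofs are large, and $\delta_0$ is correspondingly small. The choice of parameters at practical noise levels, the effect of rounding errors, and the extension to general domains remain to be studied.
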